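# Decoupled training can need fewer iterations than backpropagation: superlinear speedup for wide, critically initialized networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Decoupled learning splits a network into $K$ modules and trains them in parallel with delayed gradients. The delay is normally treated as a cost that forces a smaller learning rate. This paper shows that it can permit a larger one.

We study the decoupled training with re-computation (DTR) of Peng et al., run with plain stochastic gradient descent (SGD) on equal modules. The networks are fully connected, have depth $L$, are critically initialized, and are taken in the infinite-width kernel limit. The inputs have bounded coherence, as uniform inputs on a sphere in dimension at least 10 do. In this setting backpropagation (BP) is unstable at learning rates above order $1/L$.

For every nonnegative smooth convex loss, DTR satisfies the usual risk bound of SGD, up to constants and an additive $O(K/T)$ after $T$ iterations. The bound holds at learning rates up to order $K/L$ when $K$ is at most $\sqrt L$ and at most the batch size. Under the same conditions, consider noiseless regression with a target whose squared mean is at most its variance. If BP with a stable constant learning rate attains an average risk below a quarter of that variance in $N$ iterations, DTR attains it within a factor 3 in $O(N/K)$ iterations. With negligible communication time, this is a speedup of order $K^2$ on $K$ workers. The learning rate $K/L$ is optimal in order.

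## 1 Introduction

In BP each layer waits for its neighbors. These forward, backward and update lockings [1] leave most workers idle when a network is spread over several devices. Delayed gradients [2] and feature replay [3] remove the backward locking. Fully decoupled training [4] and asynchronous pipelines [5] keep all workers busy. Peng et al. [6] added re-computation to control memory, which gives DTR, and proposed learning rate shrinking and weight prediction against the resulting staleness.

These methods make one iteration about $K$ times cheaper. Whether training becomes $K$ times faster depends on how many more iterations the delay requires, and existing theory is pessimistic on this point. On a quadratic, a common delay $d$ divides the largest stable learning rate by a factor of order $d$ [7, 8]. The sharp rates for delayed SGD lose the same factor in their deterministic term [9, 10]. Recent bounds for pipelines also grow with the delay [11–13]. Such results give a linear speedup when gradient noise dominates, and none when curvature limits the learning rate. Yet [6] reports good accuracy with up to eight modules and no shrinking.

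Worst-case bounds do not use two features of the problem. Module $k<K$ of DTR has its own weight delay, $2(K-k)-1$ [6, Eq (13)]. The curvature of a deep network is also distributed over its layers in a particular way. We show that for wide, critically initialized, fully connected networks these features together make the delay useful. The contributions are as follows.

- We prove that the dominant part of the tangent kernel is a convex, increasing function of the layer index. This holds at every finite depth and for every piecewise smooth activation at criticality (Proposition 2).
- We prove a risk bound for DTR with mini-batches and any nonnegative smooth convex loss (Theorems 1 and 2). For inputs of bounded coherence, it requires no shrinking that depends on $K$, even with one layer per module. If also $K\le\sqrt L$ and the batch size is at least $K$, it allows a learning rate of order $K$ times the stability limit of BP.
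- For the squared loss and targets not dominated by their mean, we compare the actual risks of the two methods. Without label noise, and in the same range of $K$, DTR needs of order $K$ times fewer iterations than BP with any stable constant learning rate (Theorem 3).
- We show that this learning rate is optimal in order and that a condition on the inputs is needed. The larger learning rate is lost if each module runs its forward stage before its backward stage (Theorem 4).

Section 2 gives the background. Section 3 describes DTR in wide networks and compares our approach with earlier work. Section 4 states the convergence results, Section 5 analyzes the speedup and its limits, and Section 6 concludes. All proofs are in the Supporting information.

## 2 Background

Inputs $x$ lie on the unit sphere of $\mathbb R^n$. A network of depth $L$ and width $m$ is defined by

$$a^0=x,\qquad h^l=W^la^{l-1},\qquad a^l=\big(\phi(h^l)/\sqrt m,\ \nu\big). \tag{1}$$

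Here $h^l\in\mathbb R^m$ for $l<L$, $h^L$ is a scalar, and the constant coordinate $\nu$ provides biases. All weights are initially independent standard normal variables. As in [14], the output is the difference of two identically initialized copies of (1), divided by $\sqrt2$, so the initial function is zero. A layer contains the weights of both copies.

**Assumption 1 (critical initialization).** The activation $\phi$ is continuous and not affine. Its derivative is bounded and is Lipschitz on each of finitely many intervals that partition $\mathbb R$. For a standard normal $Z$,

$$\mathbb E\,\phi(Z)^2+\nu^2=1,\qquad \mathbb E\,\phi'(Z)^2=1 .$$

Activations and gradients then keep their scale through depth, a choice also called the edge of chaos [15]. Examples are $\sqrt2\,\mathrm{ReLU}$ with $\nu=0$, and a suitably scaled $\tanh$. Throughout, $c$ and $C$ denote positive constants that depend only on $\phi$.

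For standard normal $U,V$ with correlation $\rho$, put $\kappa(\rho)=\nu^2+\mathbb E\,\phi(U)\phi(V)$. The Hermite expansion [16] gives $\kappa'(\rho)=\mathbb E\,\phi'(U)\phi'(V)$ and

$$\kappa(\rho)=\sum_{i\ge0}p_i\rho^i,\qquad p_i\ge0,\qquad \kappa(1)=\kappa'(1)=1 .$$

Since $\phi$ is not affine, some $p_i$ with $i\ge2$ is positive. Hence $p_1<1$ and $p_0=\sum_{i\ge2}(i-1)p_i>0$.

Let $\rho_0=\rho=x\cdot x'$ and $\rho_{i+1}=\kappa(\rho_i)$. As $m\to\infty$, the tangent kernel of layer $l$ converges [17, 18] to

$$\Theta^{(l)}(\rho)=\rho_{l-1}\prod_{i=l-1}^{L-2}\kappa'(\rho_i). \tag{2}$$

We write $\Theta=\sum_l\Theta^{(l)}$, and $\|\cdot\|_\Theta$ for the norm of its reproducing kernel Hilbert space $\mathcal H$.

**Assumption 2 (loss and sampling).** The loss $\ell(u,y)$ is nonnegative and convex in $u$, its derivative $\ell'$ is 1-Lipschitz in $u$, and $\mathbb E\,\ell(0,y)<\infty$. Each batch consists of $b$ new independent samples from a distribution $P$.

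The distribution may be a population or the uniform distribution on a training set. Let $P_X$ be the law of the input, and define

$$F(f)=\mathbb E\,\ell(f(x),y),\qquad F_*=\inf_{f\in L^2(P_X)}F(f),\qquad \mathcal E(f)=F(f)-F_* .$$

Unmarked norms of functions and kernel operators refer to $L^2(P_X)$. The *coherence* $\mu>0$ of the inputs is defined by

$$\mu^2=\sup_{x\in\operatorname{supp}P_X}\ \mathbb E_{x'}\Big[\min\Big\{\frac{|x\cdot x'|}{1-|x\cdot x'|},\ L\Big\}^2\Big].$$

It is small when independent inputs are rarely close to parallel. Two examples follow.

- For uniform inputs on the sphere, $\rho^2$ has the law $\mathrm{Beta}(\frac12,\frac{n-1}2)$. For $n\ge6$ this gives $\mu^2\le4\,\mathbb E\frac{\rho^2}{(1-\rho^2)^2}=\frac{4(n-2)}{(n-3)(n-5)}$. In particular $\mu\le1$ when $n\ge10$.
- For a training set of $N_0$ points with pairwise $|x\cdot x'|\le\bar\rho<1$, we have $\mu^2\le\bar\rho^2/(1-\bar\rho)^2+L^2/N_0$.

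## 3 Decoupled training with re-computation in wide networks

### 3.1 Delayed kernel dynamics

Let $L=Ks$ with $K\ge2$, and split the network into $K$ modules of $s$ layers. We number the modules from the output by $j=K-k$. The weight delays of DTR are then

$$d_0=0,\qquad d_j=2j-1\quad(1\le j<K). \tag{3}$$

Let $w_j^t$ be the weights of module $j$ after the updates from batches $0,\dots,t-1$, with $w_j^t=w_j^0$ for $t<0$.

• **Forward stage:** Batch $t$ passes through module $j$ at the weights $w_j^{t-d_j}$, and the module stores its input. We write $f_t^{(m)}$ for the function computed with these weights.

• **Backward stage:** Module $j$ re-computes its activations from the stored input at the weights $w_j^t$. It propagates the received gradient through this new graph and takes an SGD step of size $\eta$.

No weight prediction, momentum or weight decay is used, and every module has the same learning rate.

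Let $\Theta_j$ be the sum of (2) over the layers of module $j$. A kernel $A$ acts on a signed measure $g$ by $(Ag)(x)=\int A(x,x')\,g(dx')$. Consider the recursion

$$f_0=0,\qquad f_{t+1}=f_t-\eta\sum_{j=0}^{K-1}\Theta_j\,g_{t-d_j}. \tag{4}$$

The measure $g_t$ places mass $\ell'(f_t(x),y)/b$ at $x$ for each sample $(x,y)$ of batch $t$, and $g_t=0$ for $t<0$.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and fix $L,K,b,\eta,t$. Then $\|f_t^{(m)}-f_t\|\to0$ in probability as $m\to\infty$.*

In this limit the mismatch between the two forward passes does not affect the Jacobians. We therefore do not need the hypothesis of [6] that the mismatch has mean zero. The delay in the loss derivative remains in full. BP gives (4) with all delays equal to zero.

### 3.2 Distribution of the kernel over the modules

Split each module kernel into a constant and a remainder:

$$\Theta_j(\rho)=\theta_j+R_j(\rho),\qquad \theta_j=\Theta_j(0).$$

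Put $\theta_j=0$ for $j\ge K$, $\delta_j=\theta_j-\theta_{j+1}$, $\theta=\sum_j\theta_j$ and $R=\sum_jR_j$.

**Proposition 2.** *Under Assumption 1 the following hold for all $K\ge2$ and $s\ge1$.*

*(a) There is $c_0\in(0,1]$, depending only on $\phi$, such that $\delta_{j-1}\ge(1+c_0/K)\,\delta_j\ge0$ for all $j\ge1$.*

*(b) Each $R_j$ is positive semidefinite, and*

$$\sum_j|R_j(\rho)|\le\min\Big\{\frac{2|\rho|}{p_0(1-|\rho|)},\ L\Big\}.$$

*(c) $cL\le\theta\le\|\Theta\|\le L$ and $cs\le\theta_0\le s$.*

By (b) and (c), the kernel has one eigenvalue of order $L$, and all others are $O(\mu)$. For bounded $\mu$ and large $L$, that eigenvalue is what limits the learning rate of BP.

DTR applies the constant part gradually, with weights $\theta_0,\theta_1,\dots$ spread over about $2K$ iterations. By (a) these weights decrease convexly to zero. The proof of Theorem 1 shows that such feedback dissipates energy, apart from a term proportional to $\theta_0$. The constant part then limits the learning rate only through the share of the last module, which is of order $K$ times smaller than the total.

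### 3.3 Comparison with previous analyses

The closest work is that of Holanda and Cunha [19]. They derive a delayed tangent kernel in a continuum model of pipelined training and express the stability threshold through the distribution of the kernel over depth. Jung et al. [13] replace the largest delay by a curvature-weighted average of the delays. Our results concern the discrete stochastic algorithm. To our knowledge they are the first to show that a decoupled method can need fewer iterations than BP, by a factor that grows with $K$.

The large eigenvalue of the kernel at criticality is known [20–22], and the layerwise contributions have been studied asymptotically [23]. We have not seen the exact convexity in Proposition 2(a) before.

Several tools are classical.

- Cosine series with convex coefficients are nonnegative [24], and convex delay kernels stabilize scalar delay equations [25].
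- Adding a multiple of a descent inequality to another estimate is the idea behind Popov's criterion [26].
- The comparison with an undelayed iterate follows [10], and the treatment of noise for nonnegative smooth losses follows [27].
- Proposition 1 adapts the usual linearization argument [28].

## 4 Convergence analysis

Progress is measured by the average excess risk of (4),

$$\bar{\mathcal E}_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\,\mathcal E(f_t).$$

The first theorem uses only the structure of the kernels.

**Theorem 1.** *Let Assumption 2 hold. Consider (4) with the delays (3) and kernels $\Theta_j=\theta_j+R_j$, where the $\theta_j$ are constants and the $R_j$ are continuous and positive semidefinite. Suppose that $\Theta(x,x)\le L$ and that, for some $M\ge2K$ and $\Lambda>0$,*

$$\delta_j\ge0,\qquad \delta_j+\delta_{j+1}\le M(\delta_j-\delta_{j+1})\qquad(j\ge0), \tag{5}$$

$$\sup_{x\in\operatorname{supp}P_X}\mathbb E_{x'}\Big(\sum_j|R_j(x,x')|\Big)^2\le\Lambda^2. \tag{6}$$

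*Put $S=2M\theta_0+L+K\Lambda$, and let $\eta>0$ satisfy*

$$\eta\theta_0\le\tfrac14,\qquad \eta M\Lambda\le\tfrac1{16},\qquad \eta S\le\tfrac b8 . \tag{7}$$

*Then for all $T\ge1$ and $\psi\in\mathcal H$,*

$$\bar{\mathcal E}_T\le2\mathcal E(\psi)+\frac{\|\psi\|_\Theta^2}{\eta T}+\frac{4M\,\mathcal E(0)}T+\frac{4\eta SF_*}b. \tag{8}$$

Proposition 2 supplies these hypotheses with $M=O(K)$ and $\Lambda=O(\mu)$. Define the *gain*

$$G=\min\Big\{K,\ b,\ \frac L{K\mu}\Big\}.$$

**Theorem 2.** *Let Assumptions 1 and 2 hold. There are $c_*,C>0$, depending only on $\phi$, such that if $0<\eta\le c_*G/L$, then infinite-width DTR satisfies, for all $T\ge1$ and $\psi\in\mathcal H$,*

$$\bar{\mathcal E}_T\le2\mathcal E(\psi)+\frac{\|\psi\|_\Theta^2}{\eta T}+\frac{CK\,\mathcal E(0)}T+\frac{C\eta L(1+\mu)F_*}b. \tag{9}$$

For bounded $\mu$, and apart from its third term, (9) has the form of the standard bound for undelayed SGD [27]. That bound is available for $\eta=O(1/L)$. If $\mu\le1$, then $G\ge1$ for every $K\le L$, so the learning rate never has to shrink with $K$. If $K\le\min\{b,\sqrt{L/\mu}\}$, then $G=K$.

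Proposition 1 and Markov's inequality carry the result to finite width. For $0<\delta<1$, consider the probability that $\frac1T\sum_t\mathcal E(f_t^{(m)})$ exceeds $1/\delta$ times any positive upper bound on (9). Its upper limit as $m\to\infty$ is at most $\delta$.

Comparing two upper bounds does not show that one method is faster. The next theorem compares DTR with the actual risk of BP. For the squared loss, we call a learning rate $\eta'$ *stable* for BP if $\eta'\le2/\|\Theta\|$. At a larger rate the mean iterate diverges unless the target is orthogonal to the top eigenspace.

**Theorem 3.** *Let Assumptions 1 and 2 hold with $\ell(u,y)=\frac12(u-y)^2$. Suppose that $f^*(x)=\mathbb E[y\mid x]$ has variance $v>0$ and that $(\mathbb Ef^*)^2\le v$. Suppose that infinite-width BP, with any batch size and any stable constant learning rate, has average excess risk $\varepsilon\le v/4$ over $N$ iterations. Then infinite-width DTR with $\eta=c_*G/L$ satisfies*

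$$\bar{\mathcal E}_T\le3\varepsilon+\frac{CG(1+\mu)F_*}b\qquad\text{for every }T\ge\frac{CN}G .$$

*In particular, $\bar{\mathcal E}_T\le3\varepsilon$ when the labels are noiseless.*

The constant does not depend on the target, the distribution or the accuracy. The condition $\varepsilon\le v/4$ only asks BP to halve the excess risk of the best constant predictor.

## 5 Speed analysis

In the ideal cost model of [6, Table 1], an iteration takes time $T_f+T_b$ for BP and $(2T_f+T_b)/K$ for DTR. Here $T_f$ and $T_b$ are the times of a full forward and backward pass. For noiseless labels and equal batch sizes, Theorem 3 therefore gives a speedup of at least $cKG$. The time to fill the pipeline changes only the constant, because the proof shows that $T\ge32K$.

When $\mu\le1$ and $b\ge K$, the speedup is at least

$$c\,\min\{K^2,\ L\}.$$

A synchronous pipeline [29] reproduces the iterates of BP, so its speedup in this model is at most $K$.

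The last theorem gives limits to the effect. We say that (4) *diverges* if $\mathbb E\,\mathcal E(f_t)$ is unbounded in $t$.

**Theorem 4.** *Let Assumptions 1 and 2 hold with the squared loss, and let $\mathbb Ef^*\ne0$.*

*(a) For uniform inputs on the sphere and the delays (3), the recursion diverges whenever $\eta>CK/L$.*

*(b) For uniform inputs on the sphere and any delays that are all even, it diverges whenever $\eta>C/L$.*

*(c) For inputs concentrated at one point, so that $\mu=L$, and the delays (3), it diverges at $\eta=\gamma/(K\mu)$ for an absolute constant $\gamma$ and all large $K$.*

By (a), the learning rate in Theorem 2 is optimal in order when $G=K$. By (c), the coherence term cannot be removed from $G$.

Part (b) covers BP. It also covers DTR with the forward stage run before the backward stage, which has the delays $2(K-k)$. Peng et al. put the backward stage first to save one step of delay. In the present setting, that choice is worth a factor of order $K$ in the learning rate (Table 1).

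**Table 1.** Learning rates for the squared loss and uniform inputs, with $n\ge10$ and $K\le\min\{b,\sqrt L\}$.

| Delay of module $k$ | Usable learning rate | Source |
|---|---|---|
| $0$ (BP) | at most $C/L$ | Theorem 4(b) |
| $2K$ for every module | at most $C/(KL)$ | [7] and Proposition 2(c) |
| $2(K-k)$ | at most $C/L$ | Theorem 4(b) |
| $2(K-k)-1$, and $0$ for $k=K$ (DTR) | up to order $K/L$ | Theorems 2 and 4(a) |

## 6 Conclusion

In wide, critically initialized, fully connected networks, the delays of DTR spread the dominant curvature over time with a convex profile. For inputs of bounded coherence, the learning rate then need not shrink with the number of modules. For $K\le\min\{b,\sqrt L\}$ it can grow in proportion to $K$, which gives a superlinear speedup in noiseless regression.

The results concern the kernel limit, and the width needed to approach it is not quantified. They do not cover feature learning, momentum, weight prediction, or the batch-normalized residual networks tested in [6]. The baseline is plain SGD with a constant learning rate, and BP could also reduce the effect of the large eigenvalue by momentum or preconditioning. The constants are not optimized, so the results describe growth in $K$ and promise no gain for small $K$.

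## Supporting information

### S1 Proof of Proposition 1

Condition on the batches and fix a test input, so that finitely many inputs are involved. Consider one of the two copies. At initialization put

$$\beta^L=1,\qquad v^l=m^{-1/2}(W^{l+1})^{\top}\beta^{l+1},\qquad \beta^l=\phi'(h^l)\odot v^l,$$

with the bias column of $W^{l+1}$ omitted. The gradient of $h^L$ with respect to $W^l$ is $J^l=\beta^l(a^{l-1})^\top$.

We use three consequences of the master theorem of [18]. For finitely many inputs, almost surely as $m\to\infty$:

1. $\langle J^l(x),J^l(x')\rangle\to\Theta^{(l)}(x\cdot x')$;
2. $m\sum_i(v_i^l)^4$ has a finite limit;
3. the empirical law of the coordinates of $h^l$, for $l<L$, tends to the standard normal law.

Fix $r>0$. Allow every use of a weight matrix, in either forward pass or in the backward pass, to be perturbed by at most $r$ in Frobenius norm. Different uses may have different perturbations. Tildes denote the resulting quantities. The estimates below hold in probability, uniformly over these perturbations.

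The initial matrices have operator norm $O(\sqrt m)$. Induction on $l$ gives, uniformly over unit inputs,

$$\|a^l\|=O(1),\qquad \|\tilde h^l-h^l\|=O(1),\qquad \|\tilde a^l-a^l\|=O(m^{-1/2}). \tag{10}$$

For each $\epsilon>0$, only $O(1)$ coordinates of $h^l$ therefore move by more than $\epsilon$. By fact 3, the fraction of coordinates within $\epsilon$ of a discontinuity of $\phi'$ is at most $C\epsilon+o(1)$. Since $\epsilon$ is arbitrary,

$$\frac1m\sum_i\big(\phi'(\tilde h_i^l)-\phi'(h_i^l)\big)^4=o(1).$$

Fact 2 and the Cauchy–Schwarz inequality give $\|(\phi'(\tilde h^l)-\phi'(h^l))\odot v^l\|=o(1)$. Also $\|\tilde v^l-v^l\|\le O(1)\|\tilde\beta^{l+1}-\beta^{l+1}\|+O(m^{-1/2})$. Downward induction gives $\|\tilde\beta^l-\beta^l\|=o(1)$.

Thus every matrix $\tilde\beta^l(\tilde a^{l-1})^\top$ used by DTR is within $o(1)$ of $J^l$. The same holds for the ordinary gradient at any perturbed weights. Integrating along a segment, on which the chain rule holds almost everywhere, gives

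$$\tilde h^L-h^L=\sum_l\langle J^l,\tilde W^l-W^l\rangle+o(1).$$

Now induct on $t$. If the outputs on earlier batches converge, their loss derivatives are $O(1)$. All weights used so far are then within $O(1)$ of their initial values, so the estimates above apply. Fact 1 gives $f_t^{(m)}(x)\to f_t(x)$ at each input considered, with each copy contributing half of the kernel.

By (10), $\sup_x|f_t^{(m)}(x)|=O(1)$. Bounded convergence over the test input gives convergence in $L^2(P_X)$, and we then remove the conditioning on the batches. ∎

### S2 Proof of Proposition 2

Put $q_0=0$, $q_{l+1}=\kappa(q_l)$ and $A_l=\kappa'(q_l)$. On $(0,1)$ the function $\kappa''$ is positive and nondecreasing. Hence $q_l$ and $A_l$ are strictly increasing and less than 1. Moreover $q_1=p_0$ and $A_1>0$.

**Lemma.** *For all $l\ge0$, $A_{l+1}\le(1+A_l^2)/2$.*

*Proof.* The identity $\int_{q_l}^1\kappa'=1-q_{l+1}$ can be written as

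$$\int_{q_l}^{q_{l+1}}\kappa'=\int_{q_{l+1}}^1(1-\kappa').$$

Multiply by $\kappa''(q_{l+1})$ and use the monotonicity of $\kappa''$ on each side. This gives

$$\frac{A_{l+1}^2-A_l^2}2=\int_{q_l}^{q_{l+1}}\kappa'\kappa''\le\int_{q_{l+1}}^1(1-\kappa')\kappa''=\frac{(1-A_{l+1})^2}2,$$

which is the claim. ∎

**Part (a).** Let $\sigma_l=\Theta^{(l)}(0)$ for $1\le l\le L$, let $\sigma_l=0$ for $l\le0$, and put $\alpha_l=\sigma_l-\sigma_{l-1}$. Note that $\sigma_1=0$. With $B(q)=\kappa(q)-q\kappa'(q)$, formula (2) gives

$$\alpha_l=B(q_{l-2})\prod_{i=l-1}^{L-2}A_i\qquad(2\le l\le L).$$

We have

$$B(q_l)\ge q_{l+1}(1-A_l)>0,\qquad B(q_l)-B(q_{l+1})=\int_{q_l}^{q_{l+1}}q\,\kappa''(q)\,dq<q_{l+1}(A_{l+1}-A_l).$$

Hence $B(q_{l+1})/B(q_l)>(1-A_{l+1})/(1-A_l)$, which is at least $(1+A_l)/2$ by the Lemma. A second use of the Lemma gives

$$\frac{\alpha_{l+3}}{\alpha_{l+2}}=\frac{B(q_{l+1})}{A_{l+1}B(q_l)}>\frac{1+A_l}{1+A_l^2}\ge1+\frac{A_l(1-A_l)}2\qquad(0\le l\le L-3).$$

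These ratios do not depend on $L$, and the one for $l=0$ exceeds 1. For $l\ge1$ we have $A_l\ge A_1$. The Lemma also gives

$$\frac1{1-A_{l+1}}\le\frac2{1-A_l^2}\le\frac1{1-A_l}+1,$$

so $1-A_l\ge c/(l+1)$. There is therefore $c_0\in(0,1]$ with $\alpha_l\ge(1+c_0/L)\,\alpha_{l-1}\ge0$ for every integer $l\le L$. For $l\le2$ this is trivial, because $\alpha_{l-1}=0$.

For every $j\ge0$,

$$\delta_j=\sum_{i=0}^{s-1}\sum_{i'=0}^{s-1}\alpha_{L-js-i-i'} .$$

Thus $\delta_{j-1}\ge(1+c_0/L)^s\delta_j\ge(1+c_0/K)\delta_j\ge0$.

**Part (b).** Each $\Theta^{(l)}$ is a power series with nonnegative coefficients that sum to 1. So $R_j$ is positive semidefinite, $R$ is increasing and convex on $[0,1]$, and $\sum_j|R_j(\rho)|\le R(|\rho|)\le L$.

Write $\Theta_{[L]}$ for the total kernel at depth $L$. By (2),

$$\Theta_{[L+1]}(0)=A_{L-1}\Theta_{[L]}(0)+q_L\le\Theta_{[L]}(0)+1 .$$

Also $\Theta_{[L]}(q_i)$ is the sum of the last $L$ of the $L+i$ terms of $\Theta_{[L+i]}(0)$. Therefore

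$$R(q_i)\le\Theta_{[L+i]}(0)-\Theta_{[L]}(0)\le i. \tag{11}$$

Taylor's formula gives $\kappa(1-u)-(1-u)=u^2\int_0^1(1-z)\kappa''(1-uz)\,dz$. The integral is nonincreasing in $u$ and equals $p_0$ at $u=1$. So $u_i=1-q_i$ satisfies $u_{i+1}\le u_i-p_0u_i^2$. It follows that $1/u_i\ge1+p_0i$, that is, $q_i/(1-q_i)\ge p_0i$.

Let $0\le\rho<1$ and $z=\rho/(p_0(1-\rho))$. If $z\ge1$, then $\rho\le q_{\lceil z\rceil}$, and (11) gives $R(\rho)\le2z$. If $z<1$, then $\rho<q_1$, and convexity gives $R(\rho)\le\rho R(q_1)/q_1\le z$.

**Part (c).** The upper bounds follow from $|\Theta^{(l)}|\le1$. Also $\|\Theta\|\ge\langle1,\Theta1\rangle\ge\theta$, and $\theta_0\ge\theta/K$ by (a). It remains to show that $\theta\ge cL$.

For $U,V$ with correlation $1-u$, put

$$\chi(u)=1-\kappa'(1-u)=\tfrac12\,\mathbb E\big(\phi'(U)-\phi'(V)\big)^2 .$$

We claim that $cu^a\le\chi(u)\le Cu^a$ on $(0,1]$, with $a=1$ or $a=\frac12$.

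If $\phi'$ has no jump, it is Lipschitz, so $\chi(u)\le Cu$. Concavity of $\chi$ gives $\chi(u)\ge(1-p_1)u$.

Suppose that $\phi'$ has a jump. The variables $U,V$ fall on opposite sides of a given point with probability $O(\sqrt u)$. For small $u$ they do so, with both within distance $\sqrt u$ of the point, with probability at least $c\sqrt u$. This gives the claim with $a=\frac12$ for small $u$, and monotonicity of $\chi$ extends it to $(0,1]$.

Now $u_{i+1}=u_i-\int_0^{u_i}\chi\le u_i(1-cu_i^a)$, so $u_{i+1}^{-a}\ge u_i^{-a}+ac$. Hence $1-A_i=\chi(u_i)\le C/i$ for $i\ge1$. Since $A_i\ge A_1$, we get $\log A_i\ge-C/i$. By (2), $\sigma_l\ge c$ whenever $L/2+1\le l\le L$. Summing over these $l$ gives $\theta\ge cL$. ∎

### S3 Proof of Theorem 1

Write $\langle g,f\rangle=\int f\,dg$, and identify a function $e$ with the measure $e\,P_X$. Let $e_t=\nabla F(f_t)$ and $\xi_t=g_t-e_t$. Given the earlier batches, $f_t$ and $e_t$ are determined and $\xi_t$ has mean zero. All second moments below are finite, by induction on $t$.

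Set $g_t=e_t=\xi_t=0$ outside $0\le t<T$, which does not change $f_0,\dots,f_{T-1}$. Sums over $t$ without limits run over all integers. Define

$$X=T\bar{\mathcal E}_T,\qquad \Delta_t=e_{t+1}-e_t,\qquad D=\sum_t\mathbb E\|\Delta_t\|^2,$$

$$V=\frac1b\sum_{t=0}^{T-1}\mathbb E\,\ell'(f_t(x),y)^2,\qquad C_A(i)=\sum_t\mathbb E\langle g_t,Ag_{t-i}\rangle .$$

For $i\ge1$, the first $g_t$ in $C_A(i)$ may be replaced by $e_t$.

The function $F$ is convex and 1-smooth, so [30, Theorem 2.1.5]

$$F(f)-F(f')\le\langle\nabla F(f),f-f'\rangle-\tfrac12\|\nabla F(f)-\nabla F(f')\|^2. \tag{12}$$

Smoothness also gives $\|\nabla F\|^2\le2\mathcal E$ and $\ell'^2\le2\ell$. Hence

$$\|e_t\|^2\le2\mathcal E(f_t),\qquad V\le\frac2b(X+TF_*). \tag{13}$$

Finally, (6) bounds the Hilbert–Schmidt norm of $R$, so $\|R\|\le\Lambda$.

**Step 1: two inequalities.** With $z_t=\sum_{r<t}g_r$, recursion (4) reads

$$f_t=-\eta\Theta z_t+\eta\sum_j\sum_{i=1}^{d_j}\Theta_jg_{t-i}.$$

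Convexity gives $\mathbb E[F(f_t)-F(\psi)]\le\mathbb E\langle g_t,f_t-\psi\rangle$. We sum this over $0\le t<T$ and use

$$\sum_t\langle g_t,\Theta z_t\rangle=\tfrac12\langle z_T,\Theta z_T\rangle-\tfrac12\sum_t\langle g_t,\Theta g_t\rangle,\qquad -\langle z_T,\psi\rangle\le\frac{\|\psi\|_\Theta^2}{2\eta}+\frac\eta2\langle z_T,\Theta z_T\rangle .$$

The result is

$$X\le T\mathcal E(\psi)+\frac{\|\psi\|_\Theta^2}{2\eta}+\eta\sum_j\Big[\tfrac12C_{\Theta_j}(0)+\sum_{i=1}^{d_j}C_{\Theta_j}(i)\Big]. \tag{14}$$

Next apply (12) with $f=f_t$ and $f'=f_{t-1}$, and sum over $1\le t<T$. The two terms of $D$ missing from this sum are $\|e_0\|^2$ and $\mathbb E\|e_{T-1}\|^2$, which (13) controls. We obtain

$$\tfrac12D\le2\mathcal E(0)-\eta\sum_jC_{\Theta_j}(d_j+1). \tag{15}$$

Adding $M$ times (15) to (14) gives

$$X+\frac M2D\le T\mathcal E(\psi)+\frac{\|\psi\|_\Theta^2}{2\eta}+2M\mathcal E(0)+\eta Q, \tag{16}$$

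where

$$Q=\sum_j\Big[\tfrac12C_{\Theta_j}(0)+\sum_{i=1}^{d_j}C_{\Theta_j}(i)-MC_{\Theta_j}(d_j+1)\Big].$$

Write $Q=Q_1+Q_2$ for the contributions of the constants $\theta_j$ and of the remainders $R_j$.

**Step 2: the constants.** Put $\zeta_t=\langle g_t,1\rangle$. By Parseval's identity and (3),

$$Q_1=\frac1\pi\int_0^\pi\Pi(\omega)\ \mathbb E\Big|\sum_t\zeta_t\,\mathrm e^{\mathrm it\omega}\Big|^2d\omega,$$

where

$$\Pi(\omega)=\theta_0\big(\tfrac12-M\cos\omega\big)+\sum_{j\ge1}\theta_j\Big[\tfrac12+\sum_{i=1}^{2j-1}\cos i\omega-M\cos2j\omega\Big].$$

For $0<\omega<\pi$, summation by parts gives

$$\Phi:=\frac{\theta_0}2+\sum_{j\ge1}\theta_j\cos2j\omega=\sum_{j\ge1}(\delta_{j-1}-\delta_j)\frac{\sin^2j\omega}{2\sin^2\omega}\ge0,$$

$$\Psi:=\tfrac12\cot\frac\omega2\,\sum_{j\ge1}\theta_j\sin2j\omega=\frac{1+\cos\omega}2\sum_{j\ge1}\delta_j\frac{\sin j\omega\,\sin(j+1)\omega}{\sin^2\omega}.$$

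Bound each product of sines in absolute value by the mean of their squares. Then (5) gives

$$\Psi\le\sum_{j\ge1}(\delta_{j-1}+\delta_j)\frac{\sin^2j\omega}{2\sin^2\omega}\le M\Phi .$$

Since $\frac12+\sum_{i=1}^{2j-1}\cos i\omega=\frac12\big(\cot\frac\omega2\,\sin2j\omega-\cos2j\omega\big)$, we have

$$\Pi=\theta_0\big(\tfrac12-M\cos\omega\big)+\Psi-\big(M+\tfrac12\big)\Big(\Phi-\frac{\theta_0}2\Big)\le\theta_0\Big(\frac M2+\frac34-M\cos\omega\Big).$$

As $M\ge2$, this is at most $M\theta_0(1-\cos\omega)$. Therefore

$$Q_1\le\frac{M\theta_0}2\sum_t\mathbb E(\zeta_{t+1}-\zeta_t)^2 .$$

The variables $\langle\xi_t,1\rangle$ are orthogonal, and their variances sum to at most $V$. The last sum is thus at most $2D+4V$. Using $\eta\theta_0\le\frac14$,

$$\eta Q_1\le\frac M4D+2\eta M\theta_0V. \tag{17}$$

**Step 3: the remainders.** We have

$$C_{R_j}(0)=\sum_t\mathbb E\langle e_t,R_je_t\rangle+\sum_t\mathbb E\langle\xi_t,R_j\xi_t\rangle,$$

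$$C_{R_j}(i)=\sum_t\mathbb E\langle e_{t+i},R_je_t\rangle+\sum_t\mathbb E\langle e_{t+i}-e_t,R_j\xi_t\rangle\qquad(i\ge1).$$

Because $R_j$ is positive semidefinite, the first sum in each line is at most $\sum_t\mathbb E\langle e_t,R_je_t\rangle$ in absolute value. For each $j$, the coefficients in $Q$ have absolute sum $\frac12+d_j+M\le2M$. By (13), these terms contribute at most $4M\Lambda X$ to $Q_2$.

Since $R(x,x)\le L$, the terms $\langle\xi_t,R_j\xi_t\rangle$ contribute at most $LV/2$.

In the remaining terms write $e_{t+i}-e_t=\sum_{r=0}^{i-1}\Delta_{t+r}$. Their total is

$$\sum_t\mathbb E\Big\langle\Delta_t,\sum_{r=0}^{2K-1}U_r\xi_{t-r}\Big\rangle,\qquad U_r=\sum_{j:\,d_j\ge r}(d_j-r-M)R_j. \tag{18}$$

Pointwise, $|U_r|\le M\sum_j|R_j|$. Orthogonality of martingale differences and (6) give

$$\sum_t\mathbb E\Big\|\sum_rU_r\xi_{t-r}\Big\|^2=\sum_r\sum_t\mathbb E\|U_r\xi_t\|^2\le2KM^2\Lambda^2V .$$

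By Young's inequality, $\eta$ times (18) is at most $MD/4+2\eta^2KM\Lambda^2V$. Using $\eta M\Lambda\le\frac1{16}$,

$$\eta Q_2\le\frac X4+\frac M4D+\eta\Big(\frac L2+\frac{K\Lambda}8\Big)V. \tag{19}$$

**Step 4: conclusion.** Insert (17) and (19) into (16). The terms in $D$ cancel, leaving

$$\tfrac34X\le T\mathcal E(\psi)+\frac{\|\psi\|_\Theta^2}{2\eta}+2M\mathcal E(0)+\eta SV .$$

By (13) and (7), $\eta SV\le X/4+2\eta STF_*/b$. Rearranging gives (8). ∎

### S4 Proof of Theorem 2

Proposition 2(a) gives $\delta_{j+1}\le(K/c_0)(\delta_j-\delta_{j+1})$, so (5) holds with $M=3K/c_0$. Proposition 2(b) gives (6) with $\Lambda=2\mu/p_0$. Also $\Theta(x,x)=L$ and $\theta_0\le L/K$, so

$$S\le C(L+K\mu)\le CL(1+\mu).$$

If $\eta\le c_*G/L$, then $\eta\theta_0\le c_*$, $\eta K\mu\le c_*$ and $\eta L\le c_*b$. These imply (7) when $c_*$ is small enough. Then (8) gives (9). ∎

### S5 Proof of Theorem 3

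Let $\eta'$ be the learning rate of BP, and put

$$\tau=2\eta'N,\qquad Y=\langle f^*,(I+\tau\Theta)^{-1}f^*\rangle .$$

**Lower bound for BP.** The mean residual of BP after $t$ steps is $(I-\eta'\Theta)^tf^*$. By Jensen's inequality,

$$\varepsilon\ge\frac1{2N}\sum_{t=0}^{N-1}\|(I-\eta'\Theta)^tf^*\|^2 .$$

For $r\in[0,1]$, the mean $\bar r=\frac1N\sum_{t=0}^{N-1}r^t$ satisfies $N(1-r)\bar r=1-r^N\ge1-\bar r$. Hence $\bar r\ge1/(1+N(1-r))$. For each eigenvalue $\lambda$ of $\Theta$, take $r=(1-\eta'\lambda)^2$. Stability gives $r\le1$, and $1-r\le2\eta'\lambda$. It follows that $Y\le2\varepsilon$.

**Lower bound on $Y$.** Let $u=f^*-\mathbb Ef^*$. Since $u$ has mean zero, $\langle u,\Theta u\rangle=\langle u,Ru\rangle\le\Lambda v$, with $\Lambda$ and $M$ as in S4. By the Cauchy–Schwarz inequality,

$$v^2=\langle f^*,u\rangle^2\le Y\,\langle u,(I+\tau\Theta)u\rangle\le Yv(1+\tau\Lambda).$$

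Because $Y\le2\varepsilon\le v/2$, we get $\tau\Lambda\ge1$. Hence $Y\ge v/(2\tau\Lambda)$.

**Upper bound for DTR.** Suppose that $\eta T\ge\tau$. Take $\psi=\tau\Theta(I+\tau\Theta)^{-1}f^*$ in (8). The spectral decomposition of $\Theta$ gives

$$2\mathcal E(\psi)+\frac{\|\psi\|_\Theta^2}{\eta T}\le\|\psi-f^*\|^2+\frac{\|\psi\|_\Theta^2}\tau=Y .$$

Moreover $\mathcal E(0)=\frac12\|f^*\|^2\le v$, so (7) gives

$$\frac{4M\mathcal E(0)}T\le\frac{4\eta Mv}\tau\le\frac v{4\tau\Lambda}\le\frac Y2 .$$

Thus $\bar{\mathcal E}_T\le\frac32Y+4\eta SF_*/b\le3\varepsilon+CG(1+\mu)F_*/b$.

Finally, $\eta'\le2/\|\Theta\|\le C/L$ by Proposition 2(c). So $\eta T\ge\tau$ holds for all $T\ge CN/G$. For such $T$ we also have $T\ge1/(\eta\Lambda)\ge16M\ge32K$. ∎

### S6 Proof of Theorem 4

In all three cases the constant function is an eigenfunction of every $\Theta_j$, with eigenvalue $\lambda_j\in[\theta_j,s]$. Put

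$$r_t=\frac{\langle f^*-\mathbb Ef_t,\,1\rangle}{\langle f^*,1\rangle}\quad(t\ge0),\qquad r_t=0\quad(t<0).$$

Then $r_0=1$ and $r_{t+1}=r_t-\eta\sum_j\lambda_jr_{t-d_j}$ for $t\ge0$. Hence

$$\sum_{t\ge0}r_tw^t=\frac1{p(w)},\qquad p(w)=1-w+\eta\sum_j\lambda_jw^{d_j+1}.$$

If $p$ has a zero in $|w|<1$, then $r_t$ is unbounded. Since $\mathbb E\,\mathcal E(f_t)\ge\frac12\langle f^*,1\rangle^2r_t^2$, the recursion then diverges. Note that $p(0)=1$.

**Part (a).** By Proposition 2(c), $\lambda_0\ge c_1s$ for some $c_1\in(0,1]$ depending only on $\phi$. At $w=c_1/4$,

$$p(-w)\le1+w-\eta c_1sw+\eta s\sum_{j\ge1}w^{2j}\le2-\frac{\eta sc_1^2}8 .$$

This is negative if $\eta>16/(c_1^2s)$, and then $p$ has a zero in $(-1,0)$.

**Part (b).** If all delays are even, $p(-1)=2-\eta\sum_j\lambda_j\le2-\eta\theta$. This is negative if $\eta>2/\theta$, and $\theta\ge cL$.

**Part (c).** Here $\lambda_j=s$ for every $j$. With $\eta=\gamma/(KL)$, locally uniformly in $z$ as $K\to\infty$,

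$$K\,p(\mathrm e^{-z/K})\longrightarrow z+\gamma\,\frac{1-\mathrm e^{-2z}}{2z}.$$

At $\gamma=\pi^2/4$ the limit has a simple zero at $z=\mathrm i\pi/2$. Implicit differentiation gives $dz/d\gamma=1/(\pi^2/4-\mathrm i\pi)$, which has positive real part. So for a fixed $\gamma$ slightly above $\pi^2/4$, the limit has a zero with $\operatorname{Re}z>0$. By Hurwitz's theorem, $p$ has a zero in $|w|<1$ for all large $K$. ∎
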